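\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hsp}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\textbf{Minimax Limits of Spatial Functional Regression under Polynomial Indicator Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbour regression with Hilbert-valued covariates on a lattice of $n$ sites has recently been analysed under two conditions on the covariate field: small-ball probabilities of order $h^{d_f}$, and polynomial decay of the covariance between the indicators of one ball at two sites. We ask how much a stronger hypothesis on the regression operator can gain under these conditions. We impose them uniformly on all balls centred in a bounded support, in an infinite-dimensional space.

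For each $n$ and $d_f\ge2$ we construct a stationary, finitely dependent field whose ball indicators are exactly uncorrelated, yet whose whole sample lies in a fixed hyperplane with probability bounded below. This puts a floor under the risk of every estimator, even for noiseless data and two candidate linear functionals. For linear regression on finitely many known scores, under short-range dependence, the minimax integrated squared error is of order $n^{-1}$ for $d_f<2$, $n^{-2/d_f}$ for $2<d_f<8$, and $n^{-1/4}$ for $d_f>8$. Pairwise independent covariates would give $n^{-1}$ throughout. We determine this rate for all covariate and error memory exponents, up to a logarithm in the boundary cases.

Finally, for $4\le d_f<8$ and short-range errors, we find the minimax rate over H\"older classes of order $s\in(1,2]$. Smoothness beyond $d_f/(d_f-2)$ brings no gain.
\end{abstract}

\section{Introduction}
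When the covariate is a curve, the difficulty of a regression problem is usually measured by the small-ball probability $F_x(h)=\P(\|X-x\|\le h)$ \citep{FerratyVieu}. If the curves are recorded at the sites of a lattice, one must also say how far they are from independent. Mixing coefficients do this by controlling all events. A nearest-neighbour rule only asks which curves fall in a ball, which suggests a much lighter hypothesis.

\citet{Bouka} takes this route. He assumes that $F_x(h)\asymp h^{d_f}$ and that the indicators of the ball $B(x,h)$ at sites $t\ne t'$ have covariance $O(F_x(h)^2\|t-t'\|^{-\alpha})$. The error covariances decay with exponent $\alpha_\varepsilon$. For an $s$-H\"older regression operator and the best number of neighbours, his pointwise bias--variance bound has order
\begin{equation}\label{eq:bouka}
n^{-2s/(2s+d_f)}+\rho_\alpha(n)+\rho_{\alpha_\varepsilon}(n),
\qquad
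\rho_a(n)=\begin{cases}n^{-a/d},&a<d,\\ n^{-1}\log n,&a=d,\\ n^{-1},&a>d,\end{cases}
\end{equation}
where $d$ is the dimension of the lattice. His H\"older inequality is informative for $s\le1$. It is natural to expect that smoother operators and better estimators would push the first term towards $1/n$. We show that his dependence assumption does not allow this when $d_f>2$.

Earlier results support that expectation. For independent observations in a fixed Euclidean space, the rate $n^{-2s/(2s+d_f)}$ of \citet{Stone} holds up to logarithms for every $s$ on supports of dimension $d_f$ \citep{HammSteinwart}; see \citet{Kpotufe} for nearest neighbours in metric spaces. With independent covariates and dependent errors, the minimax risk is in general the worse of the independent rate and the risk of estimating a mean \citep{Yang}. Long memory in the predictors is studied by \citet{KulikLorek}. Nearest-neighbour distances keep their usual order under geometric mixing \citep{Gao}, and admit time-averaged bounds under arbitrary sampling \citep{KulkarniPosner}.

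The closest antecedents of our example are of a different kind. \citet{Janson} gave pairwise independent sequences that violate the central limit theorem. \citet{Davies} found two distinct measures on a compact metric space that agree on all balls, which cannot happen on a separable Banach space \citep{PreissTiser}. Our example is a second-moment relative of that of Davies. The law of two observations differs from the product law, but agrees with it on $B\times B$ for every ball $B$ centred in the support.

The new quantity is
\begin{equation}\label{eq:kappa}
\kappa_n=\begin{cases}n^{-2/d_f},&d_f\le8,\\ n^{-2/d_f}\rho_\alpha(n)^{1/4-2/d_f},&d_f>8.\end{cases}
\end{equation}
It equals $n^{-1/4}$ when $d_f\ge8$ and $\alpha>d$. Under the uniform assumptions of Section~\ref{s:frame}, we prove the following.
\begin{enumerate}
\item[(i)] For $d_f\ge2$, every class containing the two functionals $\pm\langle\cdot,e\rangle$, with $e$ a unit vector, has minimax integrated risk at least of order $\kappa_n$. We lose at most a logarithm if $d_f=8$, or if $d_f>8$ and $\alpha=d$.
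\item[(ii)] For linear regression on finitely many known scores, the minimax risk is of order $\kappa_n+\rho_\alpha(n)+\rho_{\alpha_\varepsilon}(n)$, and least squares attains it. If $d_f\in\{2,8\}$ or $\alpha=d$, this holds up to a logarithm.
\item[(iii)] For $4\le d_f<8$, $\alpha_\varepsilon>d$ and H\"older smoothness $1<s\le2$, the minimax risk is of order $n^{-2s/(2s+d_f)}+n^{-2/d_f}+\rho_\alpha(n)$.
\end{enumerate}

Two mechanisms explain $\kappa_n$. Suppose the sample misses a feature of the population of size $\delta$. Ball counts force the sample to be dense at scale $n^{-1/d_f}$, so $\delta^2\lesssim n^{-2/d_f}$. Positive definiteness forces the feature to change the mass of some ball by about $\delta^4$. Under short-range dependence this must be below the fluctuation $n^{-1/2}$, so $\delta^2\lesssim n^{-1/4}$. The two constraints cross at $d_f=8$, and the construction meets the stronger one.

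Section~\ref{s:frame} fixes the framework. Section~\ref{s:conc} turns the two mechanisms into lemmas. Section~\ref{s:field} constructs the field. Sections~\ref{s:mse} and~\ref{s:holder} derive the minimax rates, and Section~\ref{s:concl} lists what remains open. Two auxiliary proofs are in Appendices~\ref{a:tree} and~\ref{a:holder}.

\section{Spatial Functional Framework and Uniform Assumptions}\label{s:frame}
Let $\Hsp$ be an infinite-dimensional separable Hilbert space. Put $\Lambda_L=\{1,\dots,L\}^d$ and $n=L^d\ge3$. We observe $(X_t,Y_t)$ for $t\in\Lambda_L$, where
\[
Y_t=r(X_t)+\varepsilon_t
\]
and $(X_t)_{t\in\mathbb Z^d}$ is strictly stationary. Its marginal law is $\mu$, with support $S$ contained in the ball of radius $1/2$ about the origin. Balls are closed, $F_x(h)=\mu(B(x,h))$, and $\mu_n$ is the empirical law of the covariates. The norms of $L^2(\mu)$ and $L^2(\mu_n)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_n$.

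\begin{assumption}[No Ties]\label{as:ties}
For $x\in S$, the function $F_x$ is continuous, and $\|X_t-x\|\ne\|X_{t'}-x\|$ almost surely for $t\ne t'$.
\end{assumption}

\begin{assumption}[Polynomial Small Balls]\label{as:ball}
For $x\in S$ and $0<h\le1$, we have $c_1h^{d_f}\le F_x(h)\le c_2h^{d_f}$.
\end{assumption}

\begin{assumption}[Indicator Covariance Decay]\label{as:cov}
For $x\in S$, $0<h\le1$ and $t\ne t'$,
\[
\bigl|\Cov\bigl(\1_{B(x,h)}(X_t),\1_{B(x,h)}(X_{t'})\bigr)\bigr|\le C_ZF_x(h)^2(1+\|t-t'\|)^{-\alpha}.
\]
\end{assumption}

\begin{assumption}[Error Field]\label{as:err}
The errors are centred and independent of the covariate field, and $|\Cov(\varepsilon_t,\varepsilon_{t'})|\le C_\varepsilon(1+\|t-t'\|)^{-\alpha_\varepsilon}$ for all $t,t'$.
\end{assumption}

These are the sampling assumptions of \citet{Bouka}, imposed with common constants at every target in $S$ and at every radius. His small-ball condition can only hold at targets in $S$. He also requires sub-Gaussian errors. Our upper bounds do not use this and our lower bounds hold with Gaussian errors, so the results are the same with or without it.

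For a class $\mathcal F$ of operators, define
\[
\mathcal R_n(\mathcal F)=\inf_{\widehat r}\,\sup\,\E\|\widehat r-r\|_\mu^2 .
\]
The supremum runs over $r\in\mathcal F$ and all fields satisfying the four assumptions with fixed positive constants. We take $c_1$ small enough, and $c_2$ and $C_Z$ large enough, in terms of $d,d_f,\alpha$. The constants $c,C$ and those implied by $\asymp$ depend only on the fixed parameters, and never on $n$ or on the field.

\section{Local Empirical Concentrations}\label{s:conc}
Summing Assumption~\ref{as:cov} over pairs of sites, as in Lemma~3.1 of \citet{Bouka}, gives
\begin{equation}\label{eq:var}
\Var\,\mu_n(B(x,h))\le Ch^{2d_f}w_n(h),\qquad w_n(h)=\frac1{nh^{d_f}}+\rho_\alpha(n),
\end{equation}
for $x\in S$ and $h>0$. For $h\ge1$ the variance is zero. Our upper bounds use Assumption~\ref{as:cov} only through \eqref{eq:var}.

\begin{lemma}[Comparison of Norms]\label{lem:lip}
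Let $0<h_*\le1$. Under Assumptions~\ref{as:ball} and~\ref{as:cov}, there is a random variable $V\ge0$ such that every $1$-Lipschitz $g$ on $S$ satisfies
\[
\|g\|_\mu^2\le C\bigl(\|g\|_n^2+h_*^2+V\bigr),\qquad\text{and}\qquad
\E V\le C\sum_{h=2^{-j}\in[h_*,1]}h^2w_n(h).
\]
\end{lemma}

\begin{proof}
Rounding up, we may take $h_*$ dyadic. For each dyadic $h\in[h_*,1]$, fix a maximal $h$-separated subset of $S$, and call the balls of radius $h$ about its points net balls. They cover $S$ and number at most $Ch^{-d_f}$. Call a net ball $B$ good if $\mu_n(B)\ge\mu(B)/2$, and bad otherwise. By \eqref{eq:var}, it is bad with probability at most $Cw_n(h)$. Hence
\[
V=\sum_hh^{d_f+2}\,\#\{\text{bad net balls of radius }h\}
\]
satisfies the stated bound in expectation.

Balls of radius $1$ are good. For each $x\in S$, select a good net ball of least radius containing $x$. A selected ball of radius $h>h_*$ meets a bad net ball of radius $h/2$, and each of the latter meets at most $C$ net balls of radius $h$. So the radii $h_B$ of the selected balls satisfy $\sum_Bh_B^{d_f+2}\le C(h_*^2+V)$.

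By Vitali's lemma, some disjoint selected balls have triples $3B$ that cover $S$. For each of them,
\[
\sup_{3B}g^2\le2\inf_Bg^2+32h_B^2,\qquad \mu(3B)\le Ch_B^{d_f}\le C\mu_n(B).
\]
Summing over these balls proves the lemma.
\end{proof}

The next lemma uses the Hilbert structure. The Gaussian kernel is a mixture of ball indicators and is also positive definite \citep{Schoenberg}. Put
\[
\Psi(x,y)=e^{-\|x-y\|^2/h^2},\qquad W(x)=h^{-d_f}\int\Psi(x,y)\,d\mu(y).
\]
By Assumption~\ref{as:ball}, $W\asymp1$ on $S$, uniformly in $0<h\le1$.

\begin{lemma}[Fourth-Root Concentration]\label{lem:root}
Suppose Assumptions~\ref{as:ball} and~\ref{as:cov} hold, $0<h\le1$ and $w_n(h)\le2$. If $\phi,\psi$ are affine with gradients $b,b'$ of norm at most one, then
\[
\Var\int W\phi\psi\,d\mu_n\le C\,(\|\phi\|_\mu^2+h^2)(\|\psi\|_\mu^2+h^2)\sqrt{w_n(h)}.
\]
\end{lemma}

\begin{proof}
Write $w=w_n(h)$. We may assume the variance is positive. Let $\xi$ be the variable in question, centred and scaled to unit variance. Define the deterministic signed measure $\pi(A)=\E[\xi\mu_n(A)]$ on $S$. Its total variation is at most one, and the standard deviation to be bounded is $\int W\phi\psi\,d\pi$.

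Let $G(y)=\int\Psi(x,y)\,d\pi(x)=\int_0^\infty\pi(B(y,h\sqrt u))e^{-u}du$. The Cauchy--Schwarz inequality and \eqref{eq:var} give
\begin{equation}\label{eq:G}
\sup_{y\in S}|G(y)|\le Ch^{d_f}w^{1/2}.
\end{equation}
Let $\Phi$ be the feature map of $\Psi$ and $m=\int\Phi\,d\pi$. Then $G=\langle m,\Phi\rangle$, and
\[
\|m\|^2=\int G\,d\pi\le Ch^{d_f}w^{1/2}.
\]
Let $\partial$ be a product of $i\in\{1,2\}$ derivatives along vectors of norm at most one. Differentiating $\Psi$ shows that
\[
|\langle\partial\Phi(y),\partial\Phi(y')\rangle|\le Ch^{-2i}e^{-\|y-y'\|^2/(2h^2)}.
\]
By the Schur test, this kernel has operator norm at most $Ch^{d_f-2i}$ on $L^2(\mu)$. Therefore
\begin{equation}\label{eq:dG}
\|\partial G\|_\mu\le Ch^{d_f/2-i}\|m\|\le Ch^{d_f-i}w^{1/4}.
\end{equation}

Expanding $\phi$ and $\psi$ about $y$ gives
\[
\int\Psi(\cdot,y)\phi\psi\,d\pi
=\Bigl(\phi\psi+\tfrac{h^2}2\langle b,b'\rangle\Bigr)G
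+\tfrac{h^2}2\bigl(\phi\,\partial_{b'}G+\psi\,\partial_bG\bigr)
+\tfrac{h^4}4\partial_b\partial_{b'}G,
\]
with the right side evaluated at $y$. Integrate against $h^{-d_f}d\mu(y)$. Use \eqref{eq:G} for the first term and \eqref{eq:dG} for the others. The result is at most $C(\|\phi\|_\mu+h)(\|\psi\|_\mu+h)w^{1/4}$.
\end{proof}

\section{A Stationary Field with a Hidden Hyperplane}\label{s:field}
Put $\kappa_n^-=n^{-1/4}/\log n$ if $d_f=8$, and $\kappa_n^-=n^{-1/4}$ if $d_f>8$ and $\alpha=d$. In all other cases put $\kappa_n^-=\kappa_n$.

\begin{theorem}[Hidden Hyperplane]\label{th:field}
Let $d_f\ge2$ and $\alpha>0$, and let $e\in\Hsp$ be a unit vector. For every $L$ there is a strictly stationary, $2L$-dependent field that satisfies Assumptions~\ref{as:ties}--\ref{as:cov} with constants independent of $L$, and for which
\[
\P\bigl(\langle X_t,e\rangle=0\text{ for all }t\in\Lambda_L\bigr)\ge\frac{3^{-d}}{20},
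\qquad \E\langle X_0,e\rangle^2\ge c\,\kappa_n^-.
\]
If $d_f\le8$ or $\alpha\ge d$, all the covariances in Assumption~\ref{as:cov} are zero.
\end{theorem}

Confining the sample to a hyperplane creates positive covariances at every lag inside $\Lambda_L$. We arrange that a ball sees the confinement only through the second difference of a histogram of distances, and we make that histogram smooth. The small covariance that remains is cancelled exactly by correlating the observations in auxiliary sets, called reservoirs.

\subsection{The Underlying Tree}
We use finite rooted trees in which the root has \emph{order} $J$ and each child has order one less than its parent. The leaves have order $-1$ and are called \emph{cells}. For a function on $\mathbb Z$, write $\Delta a(k)=a(k-1)-2a(k)+a(k+1)$.

\begin{lemma}[Heights and Reservoirs]\label{lem:tree}
Let $d_f\ge2$, $\beta=2^{2/d_f}$, and let $1\le K\le J$ be integers. There is such a tree, with an integer height $\tau(\omega)$ for each cell $\omega$, that has the following properties.
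\begin{enumerate}
\item[(a)] The tree contains a full binary subtree with orders $J,\dots,0$, whose nodes are called active. Each active node of order $0$ has exactly one active cell as a child. Every node of order $j$ has between $2^j$ and $C2^j$ cells below it.
\item[(b)] Heights below a node of order $j\ge0$ differ by at most $5Q\beta^j$, where
\[
1\le Q\le C\times\begin{cases}1,&d_f<8,\\ K,&d_f=8,\\ 2^{(1/4-2/d_f)K},&d_f>8.\end{cases}
\]
\item[(c)] Let $a_v(k)$ count the active cells of height $k$ below $v$. Each active node $v$ of order $0\le j<K$ has a set $R_v$ of inactive cells below it. These sets are disjoint, and $|R_v|$ depends only on $j$. There is a function $\gamma_v$ supported on $R_v$ with
\[
\sum_{\omega:\,\tau(\omega)=k}\gamma_v(\omega)=\tfrac18\Delta a_v(k)\quad(k\in\mathbb Z),
\qquad |R_v|\max_\omega\gamma_v(\omega)^2\le5.
\]
\item[(d)] If $v$ is active of order $K$, then $\sum_k|\Delta a_v(k)|\le C2^{K/2}$.
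\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{a:tree}.

\subsection{Proof of the Hidden Hyperplane Theorem}
\begin{proof}
Take $J=\lceil d\log_2(2L)\rceil$. Take $K=\lceil\alpha\log_2L\rceil$ if $d_f>8$ and $\alpha<d$, and $K=J$ otherwise. The tree of Lemma~\ref{lem:tree} has $N$ cells, with $(2L)^d\le N\le Cn$. Put
\[
H_j=\tfrac18\beta^{j-J-1},\qquad \ell_j=H_{j+1}-H_j,\qquad
\eta=\frac{\beta-1}3,\qquad \delta^2=\frac{\eta\,\ell_{-1}}{10Q}.
\]
Then $\delta^2\asymp n^{-2/d_f}/Q\ge c\kappa_n^-$.

\paragraph{Step 1: The marginal law}
Join two copies of the tree, labelled by a sign $\sigma=\pm1$, under a new root of order $J+1$. Continue every cell downwards by an infinite binary tree. Give the edge above a node $u$ of order $j$ the following weight.
\begin{itemize}
\item For $j=J$, the weight is $\ell_J$.
\item For $-1\le j<J$, it is $\ell_j+2\delta^2(\tau_u-\tau_{u'})$. Here $u'$ is the parent of $u$, and $\tau_u$ is the least height below $u$.
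\item For $j<-1$, it is $\ell_j$ for a left child and $(1+\eta)\ell_j$ for a right child.
\end{itemize}
By (b), every weight lies in $[\ell_j,(1+\eta)\ell_j]$. The total weight from the root to a cell $\omega$ is a constant plus $2\delta^2\tau(\omega)$.

A point is specified by a sign $\sigma$, a cell $\omega$, an infinite tail of binary digits, and a \emph{state} $(z,o)$. The first three determine a ray from the root, and are taken independent and uniform. In an inactive cell the state is $(0,0)$. In an active cell it has the law
\[
\begin{array}{c|ccccc}
(z,o)&(1,0)&(-1,0)&(0,0)&(0,1)&(0,-1)\\\hline
\text{probability}&1/4&1/4&1/4&1/8&1/8
\end{array}
\]
Choose orthonormal vectors $f_u$ and $f'_{\sigma,\omega}$, all orthogonal to $e$. Let $\mu$ be the law of
\begin{equation}\label{eq:embed}
y=\sum_{u\text{ on the ray}}\sqrt{\mathrm{weight}(u)}\,f_u+\delta z\,e+\delta\sqrt{3+2o-z^2}\,f'_{\sigma,\omega}.
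\end{equation}
This map is continuous and injective on a compact parameter space, so its image is the support $S$. We have
\[
\int\langle y,e\rangle^2d\mu(y)=\delta^22^{J-1}/N\ge c\kappa_n^-.
\]

\paragraph{Step 2: Small balls and ties}
Let $S_u$ be the set of points whose ray passes through the node $u$, of order $j$. By (a), $\mu(S_u)\asymp2^{j-J}\asymp H_j^{d_f/2}$.

If two rays split at order $j$, the sums in \eqref{eq:embed} are at squared distance between $2H_j$ and $2(1+\eta)H_j$. The last two terms of \eqref{eq:embed} have squared norm $\delta^2(3+2o)$. They add at most $20\delta^2\le2\eta H_0$ to a squared distance, and nothing when sign, cell and state agree. Each possible state has probability at least $1/8$. Together these facts give Assumption~\ref{as:ball}, and also $\|y\|^2\le\beta H_{J+1}\le1/4$.

For $j\ge0$, the squared diameter of $S_u$ is at most $2(1+2\eta)H_j<2H_{j+1}$. Hence, for such nodes,
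\begin{equation}\label{eq:sep}
\text{a ball centred in $S_u$ that meets $S\setminus S_u$ contains $S_u$.}
\end{equation}

Fix $x\in S$. Condition on the sign, cell and state of $y$, and on its digits until its ray has left that of $x$. Then $\|y-x\|^2$ is a constant plus $\eta\sum_j\ell_jb_j$, where the $b_j$ are the remaining fair digits. Given all digits outside a sufficiently sparse infinite subsequence, the sum determines the rest. So it has no atoms. Tails will be drawn independently at different sites, and Assumption~\ref{as:ties} follows.

\paragraph{Step 3: What a ball sees}
Put $\chi=1-2z^2$ on active cells and $\chi=0$ elsewhere. For an active node $v$ of the original tree, define functions on $S$ by
\[
\chi_v=\chi\,\1\{\omega\text{ is below }v\},\qquad
\widetilde\chi_v=\sigma\,\gamma_v(\omega).
\]
The second is defined only when $v$ has order less than $K$. Write $S_{\sigma,v}$ for the points below the copy of $v$ with sign $\sigma$.

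Fix $B=B(x,h)$, where $x\in S$ has sign $\sigma_x$ and state $(z_x,o_x)$. Put $\varsigma=1-2z_x^2\in\{-1,1\}$. Suppose that $x\notin S_{\sigma,v}$. Then the rays of all $y\in S_{\sigma,v}$ leave that of $x$ at the same node, so
\[
\|y-x\|^2=A+T+2\delta^2\bigl(\tau(\omega)+o-zz_x\bigr).
\]
Here $A$ does not depend on $y$, and $T$ is the total weight of the tail of $y$, whose law is the same in every cell. Let $\varphi(k)=\P(A+T+2\delta^2k\le h^2)$. The table of states gives
\begin{align*}
\E\bigl[(1-2z^2)\varphi(k+o-zz_x)\bigr]
&=\frac{\varphi(k-1)+2\varphi(k)+\varphi(k+1)}8-\frac{\varphi(k-z_x)+\varphi(k+z_x)}4\\
&=\frac\varsigma8\Delta\varphi(k).
\end{align*}
Sum over cells, then use summation by parts and (c):
\begin{equation}\label{eq:read}
\begin{split}
\int_{B\cap S_{\sigma,v}}\chi_v\,d\mu&=\frac{\varsigma}{16N}\sum_k\varphi(k)\Delta a_v(k),\\
\int_{B\cap S_{\sigma,v}}\widetilde\chi_v\,d\mu&=\frac{\sigma}{16N}\sum_k\varphi(k)\Delta a_v(k).
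\end{split}
\end{equation}
If $S_{\sigma,v}\subset B$, both integrals vanish. In that case \eqref{eq:read} holds with $\varphi=1$, wherever $x$ lies.

Write $v\sim v'$ for distinct active siblings. We claim that, for siblings of order less than $K$,
\begin{equation}\label{eq:match}
\int_B\chi_v\,d\mu\int_B\chi_{v'}\,d\mu=\int_B\widetilde\chi_v\,d\mu\int_B\widetilde\chi_{v'}\,d\mu.
\end{equation}
By \eqref{eq:sep}, $B$ either lies in the copy with sign $\sigma_x$ or contains it. So only one sign $\sigma$ contributes to the four integrals. If $B$ misses $S_{\sigma,v}$ or $S_{\sigma,v'}$, both sides vanish. Otherwise \eqref{eq:sep} shows that each of these two sets avoids $x$ or lies in $B$. Then \eqref{eq:read} applies to both, and \eqref{eq:match} follows from $\varsigma^2=\sigma^2=1$.

\paragraph{Step 4: The joint law of a block}
We first attach a random sign $\sigma_\omega$ to every cell. Independently for each unordered pair $v\sim v'$ of order less than $K$, draw a uniform bijection between $R_v$ and $R_{v'}$. Independently for each matched pair $(\omega,\omega')$, draw two fair signs with correlation
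\[
-\tfrac15|R_v|\gamma_v(\omega)\gamma_{v'}(\omega').
\]
This lies in $[-1,1]$ by (c). All other cells receive independent fair signs. Then $\E\sigma_\omega\sigma_{\omega'}=-\frac15\gamma_v(\omega)\gamma_{v'}(\omega')$ for $\omega\in R_v$ and $\omega'\in R_{v'}$. All other pairs of distinct cells have uncorrelated signs.

Now draw points $\Xi_i$ for $i\in I=\{0,\dots,2L-1\}^d$, always with independent tails.
\begin{itemize}
\item With probability $1/N$, put them all in one uniformly chosen cell. Draw their signs and states independently, as under $\mu$.
\item Otherwise, choose their cells uniformly without replacement, and give the point in $\omega$ the sign $\sigma_\omega$. Draw one variable $\zeta$, equal to $1,-1,0$ with probabilities $\frac1{10},\frac1{10},\frac45$. Given $\zeta$, draw the states independently with density $1+\zeta\chi$ relative to their law under $\mu$.
\end{itemize}
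Each $\Xi_i$ has law $\mu$. The cells are pairwise independent, by the device familiar from affine hashing \citep{CarterWegman}. Two distinct active cells are separated by exactly one pair of siblings. So for $i\ne i'$, the pair $(\Xi_i,\Xi_{i'})$ has density
\[
1+\frac15\sum_{v\sim v'}\chi_v\otimes\chi_{v'}
-\frac15\sum_{v\sim v',\ \text{order}<K}\widetilde\chi_v\otimes\widetilde\chi_{v'}
\]
with respect to $\mu\otimes\mu$, where the sums run over ordered pairs. By \eqref{eq:match},
\begin{equation}\label{eq:rest}
\Cov\bigl(\1_B(\Xi_i),\1_B(\Xi_{i'})\bigr)
=\frac15\sum_{\substack{v\ne v'\text{ active}\\ \text{of order }K}}\int_B\chi_v\,d\mu\int_B\chi_{v'}\,d\mu.
\end{equation}

If $K=J$, this sum is empty. If $K<J$, it vanishes unless $B$ meets two of the sets $S_{\sigma,v}$ of order $K$. In that case $h^2\ge2H_{K+1}$. So \eqref{eq:read} applies to all these sets, and those that meet $B$ lie in $B(x,2h)$. By (d), the integral of $\chi_v$ over $B\cap S_{\sigma,v}$ is at most $C2^{-K/2}\mu(S_{\sigma,v})$ in absolute value. The absolute value of \eqref{eq:rest} is therefore at most
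\[
C2^{-K}F_x(2h)^2\le CL^{-\alpha}F_x(h)^2.
\]

With probability $(1-1/N)/10\ge1/20$, the cells are distinct and $\zeta=1$. On this event every $\Xi_i$ has $z=0$ and is orthogonal to $e$.

\paragraph{Step 5: Stationarity}
We use the min-wise rule of \citet{Broder}. Attach to each $a\in\mathbb Z^d$ a uniform label in $[0,1]$ and a copy $\Xi^{(a)}$ of the block, all independent. Let $a(t)$ be the site of least label in $t+I$, and put
\begin{equation}\label{eq:stat}
X_t=\Xi^{(a(t))}_{a(t)-t}.
\end{equation}
This field is strictly stationary and $2L$-dependent for the supremum distance. At distinct sites, the indicator covariance is \eqref{eq:rest} multiplied by $\P(a(t)=a(t'))$. That probability vanishes when $\|t-t'\|_\infty\ge2L$, so Assumption~\ref{as:cov} holds. Finally, $a(\cdot)$ is constant on $\Lambda_L$ with probability $((L+1)/(3L-1))^d\ge3^{-d}$.
\end{proof}

\begin{remark}[A Reference Law]\label{rem:plain}
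For any $d_f>0$, take a single infinite binary tree with weights $\ell_j$ and $(1+\eta)\ell_j$ at every level, and no states. After rescaling, the argument of Step~2 gives a law $\mu_0$ on the ball of radius $1/4$ in $e^\perp$. It satisfies Assumption~\ref{as:ball} and has continuous small-ball functions.
\end{remark}

\section{Minimax Mean-Square Error Analysis}\label{s:mse}
Fix orthonormal vectors $e_1,\dots,e_p$, with $p\ge1$, and consider the parametric model
\[
\mathcal L_p=\Bigl\{\theta_0+\sum_{j=1}^p\theta_j\langle\cdot,e_j\rangle:\ \sum_{j=0}^p\theta_j^2\le1\Bigr\}.
\]

\begin{theorem}[Exact Parametric Risk]\label{th:par}
If $d_f\notin\{2,8\}$ and $\alpha\ne d$, then for every $\alpha_\varepsilon>0$,
\[
\mathcal R_n(\mathcal L_p)\asymp\kappa_n+\rho_\alpha(n)+\rho_{\alpha_\varepsilon}(n),
\]
and least squares over $\mathcal L_p$ attains this rate. In the remaining cases, the upper and lower bounds each hold up to a factor $\log n$.
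\end{theorem}

\begin{proof}
We exhibit one field for each term, and then analyse least squares.

\paragraph{Part 1: Lower bounds}
Let $r_\pm=\pm\langle\cdot,e_1\rangle$, and let $E$ be the event that all observed covariates are orthogonal to $e_1$. On $E$, the two operators produce the same data. The parallelogram identity gives
\begin{equation}\label{eq:two}
\max_\pm\E\|\widehat r-r_\pm\|_\mu^2\ge\P(E)\,\|r_+\|_\mu^2
\end{equation}
for every estimator. For $d_f\ge2$, Theorem~\ref{th:field} makes this at least $c\kappa_n^-$. For $d_f<2$, we have $\kappa_n\le\rho_{\alpha_\varepsilon}(n)$.

Next let $\alpha<d$. Use \eqref{eq:stat} with $\Xi_i=U_i+z_ie_1/4$, where the $U_i$ are independent with the law $\mu_0$ on $e_1^\perp$. With probability $L^{-\alpha}$, let all the $z_i$ equal one fair bit. Otherwise let them be independent fair bits. The pair density differs from $1$ by at most $L^{-\alpha}$, so Assumptions~\ref{as:ties}--\ref{as:cov} hold. Here $\P(E)\ge3^{-d}L^{-\alpha}/2$, and \eqref{eq:two} gives $c\rho_\alpha(n)$. For $\alpha>d$, we have $\rho_\alpha(n)\le\rho_{\alpha_\varepsilon}(n)$.

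The last term is the classical cost of estimating a mean \citep{Yang}. Take independent covariates with law $\mu_0$ and independent standard normals $\xi^{(\ell)}_t$. Let
\[
\varepsilon_t=c\sum_{\ell=2^j\le L}\ell^{-(d+\alpha_\varepsilon)/2}\sum_{i\in\{0,\dots,\ell-1\}^d}\xi^{(\ell)}_{t+i},
\]
where $j\ge0$. Assumption~\ref{as:err} holds for small $c$. Shift each $\xi^{(\ell)}$ by $b_\ell$ on $\{1,\dots,2L\}^d$. This adds $\theta=c\sum_\ell b_\ell\ell^{(d-\alpha_\varepsilon)/2}$ to every observed error, at Kullback--Leibler cost $2^{d-1}n\sum_\ell b_\ell^2$. With $b_\ell$ proportional to $\ell^{(d-\alpha_\varepsilon)/2}$, a small constant cost gives
\[
\theta^2\asymp n^{-1}\sum_\ell\ell^{d-\alpha_\varepsilon}\asymp\rho_{\alpha_\varepsilon}(n).
\]
Le Cam's two-point bound for $r=0$ and $r=\theta$ completes the lower bound. When $\alpha=d$, the term $\rho_\alpha(n)$ is at most $\rho_{\alpha_\varepsilon}(n)\log n$.

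\paragraph{Part 2: Upper bound for $d_f\le8$}
Let $\widehat r$ be the least squares estimator and $g=\widehat r-r$. Then $\|g\|_n\le2\|\Pi\varepsilon\|_n$, where $\Pi$ projects onto the span of the $p+1$ regressors. By its row sums, the error covariance matrix has norm at most $Cn\rho_{\alpha_\varepsilon}(n)$. Conditioning on the covariates gives
\[
\E\|g\|_n^2\le C\rho_{\alpha_\varepsilon}(n).
\]
Apply Lemma~\ref{lem:lip} to $g/2$ with $h_*=n^{-1/d_f}$. The geometric sum gives
\begin{equation}\label{eq:sum}
h_*^2+\E V\le C\bigl(n^{-2/d_f}+\rho_\alpha(n)\bigr),
\end{equation}
with an additional term $Cn^{-1}\log n$ if $d_f=2$.

\paragraph{Part 3: Upper bound for $d_f>8$}
Put $h=(n\rho_\alpha(n))^{-1/d_f}\le1$. Then $w_n(h)=2\rho_\alpha(n)$ and $\kappa_n=h^2\rho_\alpha(n)^{1/4}$. Let $\Gamma$ and $\Gamma_n$ be the Gram matrices of the regressors under $W\mu$ and $W\mu_n$. Work in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_i$. For $0<\lambda\le h^2$, Lemma~\ref{lem:root} gives
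\[
\Var(\Gamma_n)_{ij}\le C(\lambda_i+h^2)(\lambda_j+h^2)\rho_\alpha(n)^{1/2}
\le C\frac{\kappa_n^2}{\lambda^2}(\lambda_i+\lambda)(\lambda_j+\lambda).
\]
So, outside an event of probability $C\kappa_n^2/\lambda^2$,
\[
|(\Gamma_n-\Gamma)_{ij}|\le\frac{\sqrt{(\lambda_i+\lambda)(\lambda_j+\lambda)}}{2(p+1)}\quad\text{for all }i,j.
\]
This implies $\Gamma\preceq2\Gamma_n+\lambda\,\mathrm{Id}$.

Let $U=(\|g\|_\mu^2-C_0\|g\|_n^2)_+$, with $C_0$ large. Since $W\asymp1$, we obtain
\[
\P(U>C_0\lambda)\le C\kappa_n^2/\lambda^2\qquad(0<\lambda\le h^2).
\]
Lemma~\ref{lem:lip} with $h_*=h$ gives $U\le C_0(h^2+V)$ and $\E V\le C\rho_\alpha(n)$. Therefore
\[
\E U\le\E\min(U,C_0h^2)+C_0\E V\le C\bigl(\kappa_n+\rho_\alpha(n)\bigr).
\]
The bound on $\E\|g\|_n^2$ from Part~2 finishes the proof.
\end{proof}

\begin{corollary}[A Floor for Every Smoothness Class]\label{cor:floor}
Let $d_f\ge2$, and let $\mathcal F$ contain $\pm\langle\cdot,e_1\rangle$. Then $\mathcal R_n(\mathcal F)\ge c\kappa_n^-$. This remains true if there is no noise and the law of the covariate field is known.

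Suppose moreover that $2<d_f<8$ and that $\mathcal F$ consists of $1$-Lipschitz operators. Then the noiseless minimax risk is of order $n^{-2/d_f}+\rho_\alpha(n)$, and the $1$-nearest-neighbour rule attains it.
\end{corollary}

\begin{proof}
The lower bounds are instances of \eqref{eq:two}. At $x\in S$, the squared error of the rule is at most $\min_t\|X_t-x\|^2$. By \eqref{eq:var}, its expectation is at most
\[
\int_0^12h\min\{1,Cw_n(h)\}\,dh\le C\bigl(n^{-2/d_f}+\rho_\alpha(n)\bigr).\qedhere
\]
\end{proof}

\begin{remark}[Pairwise Independence]
If the covariates are pairwise independent, the term $\kappa_n$ disappears. Repeat Part~3 with $W=1$. Now $\Var(\Gamma_n)_{ij}\le C\min(\lambda_i,\lambda_j)/n$, so for every $\lambda>0$,
\[
\P(U>C_0\lambda)\le\frac Cn\sum_i\frac{\lambda_i}{(\lambda_i+\lambda)^2}.
\]
This integrates to $O(1/n)$, and least squares has risk $O(\rho_{\alpha_\varepsilon}(n))$ for every $d_f$. Pairwise independent fields and the uncorrelated fields of Theorem~\ref{th:field} both satisfy Assumption~\ref{as:cov} with $C_Z=0$.
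\end{remark}

\section{Minimax Rates over H\"older Classes}\label{s:holder}
For $1<s\le2$, let $\mathcal C^s$ consist of the Fr\'echet differentiable operators on the open unit ball of $\Hsp$ that satisfy
\[
|r|\le1,\qquad\|\nabla r\|\le1,\qquad\|\nabla r(x)-\nabla r(y)\|\le\|x-y\|^{s-1}.
\]
At the observed curves, the usual rate survives any dependence among the covariates. The proof is in Appendix~\ref{a:holder}.

\begin{lemma}[Error at the Observed Curves]\label{lem:in}
Let $d_f>2$, $1<s\le2$ and $\alpha_\varepsilon>d$. Under Assumptions~\ref{as:ball} and~\ref{as:err}, there is an estimator with values in $\mathcal C^s$, not depending on $\mu$, such that $\E\|\widehat r-r\|_n^2\le Cn^{-2s/(2s+d_f)}$ for all $r\in\mathcal C^s$.
\end{lemma}

\begin{theorem}[Saturation of Smoothness]\label{th:hol}
Let $4\le d_f<8$, $1<s\le2$, $\alpha>0$ and $\alpha_\varepsilon>d$. Then
\[
\mathcal R_n(\mathcal C^s)\asymp n^{-2s/(2s+d_f)}+n^{-2/d_f}+\rho_\alpha(n).
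\]
Every subclass of $\mathcal C^s$ that contains $\pm\langle\cdot,e_1\rangle$ has minimax risk of order $n^{-2/d_f}+\rho_\alpha(n)$ once $s\ge d_f/(d_f-2)$.
\end{theorem}

\begin{proof}
For the upper bound, combine Lemma~\ref{lem:in} with Lemma~\ref{lem:lip} and \eqref{eq:sum}. The last two terms of the lower bound come from \eqref{eq:two}. When $\alpha\ge d$, the term $\rho_\alpha(n)$ is dominated by $n^{-2/d_f}$.

The first term follows from the standard argument. Take independent covariates with law $\mu_0$, independent Gaussian errors, and $h=n^{-1/(2s+d_f)}$. A maximal $2h$-separated set $\{x_i\}$ in the support has at least $ch^{-d_f}$ points. Let $\psi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. The operators
\[
ch^s\sum_i\theta_i\,\psi(\|\cdot-x_i\|^2/h^2),\qquad\theta_i=\pm1,
\]
belong to $\mathcal C^s$ for small $c$. Changing one sign gives a squared distance of order $h^{2s+d_f}$ and a bounded Kullback--Leibler divergence. Assouad's lemma \citep[Section~2.7]{Tsybakov} gives a risk of at least $ch^{2s}$.

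Finally, $n^{-2s/(2s+d_f)}\le n^{-2/d_f}$ exactly when $s\ge d_f/(d_f-2)$.
\end{proof}

For example, take $d_f=6$ and short-range dependence. The order \eqref{eq:bouka} is attainable in integrated risk up to $s=3/2$, where it equals $n^{-1/3}$. It cannot be lowered even if $r$ is known to be linear.

\section{Conclusions and Perspectives}\label{s:concl}
The indicator covariance condition controls local averages, but for $d_f>2$ it does not deliver the parametric rate in a linear model. The loss is described by $\kappa_n$. Faster decay cannot remove it, since it occurs when all the covariances vanish.

Several questions remain. Our bounds differ by a logarithm in the boundary cases of Theorem~\ref{th:par}. For H\"older classes with $d_f>8$ or with long-range errors, Corollary~\ref{cor:floor} applies, but we have not found the exact rate. As is usual for minimax bounds, the least favourable field depends on $n$. It also uses infinitely many orthogonal directions, and we verify the covariance condition only for centres in the support. We do not know the rates in a fixed ambient dimension, or when the condition is imposed at all centres in $\Hsp$.

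\appendix
\section{Proof of Lemma~\ref{lem:tree}}\label{a:tree}
\begin{proof}
For $0\le j\le K$, put
\[
\nu_j=2\log_2\Bigl(1+\frac{\min(j,K-j)}9\Bigr),\qquad
m_j=2^{\lfloor(j+\nu_j)/4\rfloor},\qquad i_j=\lceil j-\nu_j\rceil.
\]
We have $\nu_0=\nu_K=0$ and $|\nu_{j+1}-\nu_j|\le1/3$. Hence $2j/3\le i_j\le j$, and $m_j\le2^{j/3}$ divides $2^{i_j}$. The map $j\mapsto i_j$ takes each value at most twice, and
\begin{equation}\label{eq:carleson}
\sum_j2^{i_j-j}\le2\sum_j2^{-\nu_j}\le C.
\end{equation}

\paragraph{Step 1: Active heights}
Index the active cells by $\omega\in\{0,1\}^J$. An active node of order $j$ fixes the digits $\omega_{j+1},\dots,\omega_J$. The sequence $b_j=\lfloor3(j+\nu_j)/4\rfloor$ starts at $0$ and has increments in $\{0,1\}$. At the successive indices where it increases, let $q_j$ take the values
\[
1,1,1,\ 2,2,2,\ 4,4,4,\ \dots
\]
Put $q_j=0$ at all other indices, including $j>K$. Define $\tau(\omega)=\sum_jq_j\omega_j$.

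Let $v$ be active of order $j\le K$, and write $m=m_j=2^{\lfloor b_j/3\rfloor}$. Among $q_1,\dots,q_j$, each power of two below $m$ occurs three times, and $m$ occurs at most twice. Their sum is at most $5m-3$. Let $I_v$ be the integer interval spanned by the active heights below $v$, extended by one at each end. It has at most $5m$ elements and contains the support of $\Delta a_v$. Define $I_v$ in the same way at orders above $K$, where it no longer grows. These intervals are nested along the tree.

Up to a power of $y$, the generating polynomial of $a_v$ is
\[
\prod_{i\le j}(1+y^{q_i})=(1+y+\dots+y^{m-1})^3P(y),
\]
where $P$ has nonnegative coefficients with sum $2^j/m^3$. Multiplying by $(1-y)^2$ gives
\[
(1-y^m)^2(1+y+\dots+y^{m-1})P(y).
\]
The factor in front of $P$ has coefficients at most $2$ in absolute value. Hence
\begin{equation}\label{eq:second}
|\Delta a_v(k)|\le2^{j+1}/m_j^3.
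\end{equation}
At $j=K$, summing over $I_v$ proves (d).

\paragraph{Step 2: Reservoirs}
For each active $v$ of order $j<K$, choose an active node of order $i_j$ at or below $v$. Give it five new children, each the root of a full binary tree with $2^{i_j}$ cells. These $5\cdot2^{i_j}$ new cells form $R_v$.

List them from left to right. Assign nondecreasing heights in $I_v$ so that each element of $I_v$ is used at least $2^{i_j}/m_j$ times. This is possible because $|I_v|\le5m_j$. For $\omega\in R_v$, put
\[
\gamma_v(\omega)=\frac{\Delta a_v(\tau(\omega))}{8\,\#\{\omega'\in R_v:\tau(\omega')=\tau(\omega)\}}.
\]
The identity in (c) holds by construction. By \eqref{eq:second} and $m_j^4\ge2^{j+\nu_j}/16$,
\[
|R_v|\max\gamma_v^2\le\frac5{16}\,\frac{2^{2j-i_j}}{m_j^4}\le5.
\]
This proves (c).

\paragraph{Step 3: Cell counts}
Let $u$ be active of order $j$. It has $2^j$ active cells below it. The reservoirs of $u$ and of its descendants contribute at most $5\sum_{j'}2^{j-j'}2^{i_{j'}}\le C2^j$ cells, by \eqref{eq:carleson}.

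An ancestor of order $j'$ can have its reservoir below $u$ only if $i_{j'}\le j$. Each value of $i_{j'}$ occurs at most twice, so ancestors contribute at most $20\cdot2^j$ cells. An inactive node of order $j$ has exactly $2^{j+1}$ cells below it. This proves (a).

\paragraph{Step 4: Oscillation of heights}
Put $Q=\max_{j\le K}m_j\beta^{-i_j}$. The term $j=0$ shows that $Q\ge1$.

Let $u$ be active of order $j$. All heights below $u$ lie in $I_v$, where $v$ is the highest ancestor whose reservoir is below $u$, or $v=u$ if there is none. They therefore differ by at most $5m_{j'}$ for some $j'\le K$ with $i_{j'}\le j$. This is at most $5Q\beta^j$.

Now let $u$ be an inactive node of order $j\ge0$, in the reservoir of a node of order $j'$. Its $2^{j+1}$ cells are consecutive in the list. Since $j+1\le i_{j'}$ and $\beta\le2$, their heights differ by at most
\[
1+m_{j'}2^{j+1-i_{j'}}\le1+Q\beta^{j+1}\le3Q\beta^j.
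\]

Finally,
\[
Q\le\max_{j\le K}\,2^{(1/4-2/d_f)j}\Bigl(1+\frac{\min(j,K-j)}9\Bigr)^{1/2+4/d_f}.
\]
This gives the three bounds in (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:in}}\label{a:holder}
\begin{proof}
Choose a dyadic $h\le1$ of order $n^{-1/(2s+d_f)}$. For each dyadic $\ell\in[h,1]$, take a maximal $\ell$-separated subset $\mathcal N_\ell$ of the sample. By Assumption~\ref{as:ball}, it has at most $C\ell^{-d_f}$ points. Let $x_t^h$ be the nearest point of $\mathcal N_h$ to $X_t$. Recursively, let $x_t^{2\ell}$ be the nearest point of $\mathcal N_{2\ell}$ to $x_t^\ell$. Ties are broken by a fixed rule. Define
\[
(Tf)_t=f(x_t^h)+\langle\nabla f(x_t^h),X_t-x_t^h\rangle.
\]
For $f\in\mathcal C^s$, we have $|(Tf)_t-f(X_t)|\le h^s$.

Let $\widehat r$ minimise $\|Y-Tf\|_n^2$ over $\mathcal C^s$ to within $1/n$. The maps $(x,y)\mapsto f(y)+\langle\nabla f(y),x-y\rangle$ are equicontinuous on a separable space. So $\widehat r$ can be chosen measurably from a fixed countable subclass.

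Put $g=\widehat r-r$. Let $\Pi$ project onto the vectors that are constant on each group of sites with the same $x_t^h$. The defining inequality of $\widehat r$ reads $\|Tg\|_n^2\le2\langle\varepsilon+r-Tr,Tg\rangle_n+1/n$. It gives
\begin{equation}\label{eq:basic}
\|g\|_n^2\le C\bigl(h^{2s}+\|\Pi\varepsilon\|_n^2+|\langle\varepsilon,(\mathrm{Id}-\Pi)Tg\rangle_n|\bigr).
\end{equation}
Since $\alpha_\varepsilon>d$, the error covariance matrix has bounded norm. Hence $\E\|\Pi\varepsilon\|_n^2\le Ch^{-d_f}/n\le Ch^{2s}$.

The $t$-th entry of $(\mathrm{Id}-\Pi)Tg$ is $\langle\nabla g(x_t^h),D_t\rangle$. Here $D_t$ is $X_t$ minus the mean of its group, so $\|D_t\|\le2h$. Telescope $\nabla g(x_t^h)$ along the chain $x_t^\ell$. The term at scale $\ell$ depends on $t$ only through $x_t^\ell$, and has norm at most $C\ell^{s-1}$. So the last term of \eqref{eq:basic} is at most
\[
C\sum_\ell\ell^{s-1}\sum_{x\in\mathcal N_\ell}\Bigl\|\frac1n\sum_{t:\,x_t^\ell=x}\varepsilon_tD_t\Bigr\|.
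\]
Condition on the covariates and apply the Cauchy--Schwarz inequality. Since $s-1<d_f/2$, the expectation is at most
\[
Chn^{-1/2}\sum_\ell\ell^{s-1-d_f/2}\le Ch^{s-d_f/2}n^{-1/2}\le Ch^{2s}.\qedhere
\]
\end{proof}

\end{document}
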